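# A sharp efficiency bound for the square-root F-type test in distance-based regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square-root F-type test replaces the centered similarity matrix in the pseudo-F statistic by its square root. In simulations this sometimes gains much power and sometimes loses some. We determine the largest possible loss in the Gaussian linear model with the inner-product kernel and permutation critical values. For effects that do not favor the leading principal components, the asymptotic efficiency of the square-root test relative to the pseudo-F test is at least $e_*=0.9496\ldots$. This holds at every level, uniformly over all dimensions, covariance matrices and signal strengths. The constant is the smallest correlation between a Marchenko–Pastur variable and its square root. It is attained at a spherical covariance matrix whose dimension is about $0.68$ times the sample size. The efficiency is at least one when the dimension is of smaller order than the sample size, and it has no upper bound.

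**Keywords.** Asymptotic relative efficiency, Hodges–Lehmann bound, Marchenko–Pastur law, permutation test, pseudo-F test.

## 1 Introduction

Distance-based regression relates pairwise similarities between subjects to predictor variables. Its pseudo-F test (McArdle and Anderson, 2001) is standard in ecology, genomics and microbiome research, where responses are often strongly correlated and may outnumber the subjects.

Shi, Zhang, Liu and Li (2021) observed that strong correlation weakens this test, and proposed taking the square root of the similarity matrix. They gave null limits for both tests and showed that both are consistent. Their power comparison is numerical. In one setting the square root raises the power from 0.306 to 1.000, and in another it lowers it from 0.710 to 0.571. To adopt the new test as a default, one needs to know how much it can lose when the covariance matrix is unknown. Hodges and Lehmann (1956) answered the corresponding question for the Wilcoxon and $t$ tests with their bound 0.864.

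The closest power theory concerns regularized Hotelling tests. Bai and Saranadasa (1996) showed that Hotelling's test, which whitens the data completely, can be much worse than Dempster's trace test when the dimension $p$ is comparable to the sample size $n$. Li, Aue and Paul (2020) obtained local power formulas for analytic spectral shrinkage, assuming a bounded spectrum and $p/n\to\gamma\in(0,\infty)$. Robinson and Latimer (2025) found an optimal shrinker for regular spectra and $\gamma<1$. Wang (2026) studies the power of another covariance-weighted F-type statistic. To our knowledge, no sharp efficiency bound over all covariance matrices has been obtained for a nonlinear transformation of the similarity matrix.

We prove such a bound. With about 5.3% more subjects, the square-root test is asymptotically at least as powerful as the pseudo-F test against isotropic random effects, and against a larger class described below. Nothing is assumed about $p/n$ or the spectrum. The proof combines a dimension-free power approximation, an exact comparison of weighted chi-squared tests, and an extremal inequality for the Marchenko–Pastur equation.

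Section 2 defines the tests. Section 3 states the results, Section 4 applies them to two models, and Section 5 concludes. Proofs are in the Appendix.

## 2 Test statistics

Consider
$$Y=\mathbf 1_n\mu^\top+X\beta+\varepsilon,$$
where $Y$ is $n\times p$ and the rows of $\varepsilon$ are independent $N_p(0,\Sigma)$. The $n\times m$ design is arbitrary, subject to the standardization $X^\top\mathbf 1_n=0$ and $X^\top X=nI_m$. Put $\mathbf H=I_n-\mathbf 1_n\mathbf 1_n^\top/n$, $H_X=XX^\top/n$ and $\tilde S=\mathbf HYY^\top\mathbf H$. The two statistics are
$$T_{pseudo}=\frac{\operatorname{tr}(H_X\tilde S)/m}{\operatorname{tr}\{(I-H_X)\tilde S\}/(n-m)},\qquad T_{sqrt}=\frac{\operatorname{tr}(H_X\tilde S^{1/2})/m}{\operatorname{tr}\{(I-H_X)\tilde S^{1/2}\}/(n-m)}.$$
Each test rejects when its p-value over all permutations of the rows of $X$ is at most $\alpha$. It is therefore equivalent to the permutation test based on its numerator. We write $\mathcal P_{pseudo}(n)$ and $\mathcal P_{sqrt}(n)$ for the powers with $n$ subjects, averaged over $\beta$ if $\beta$ is random.

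Both tests are invariant under rotation and rescaling of the responses. Hence we take
$$\Sigma=\operatorname{diag}(t_1,\dots,t_p),\qquad t_1\ge\dots\ge t_p>0,\qquad \textstyle\sum_k t_k=1.$$
The effective rank is $r=1/\|t\|^2$. The $k$th column $\beta_k$ of $\beta$ is the effect on the $k$th principal component, and its noncentrality is $h_k=n\|\beta_k\|^2/t_k$.

Throughout, $m$ and $\alpha\in(0,1)$ are fixed, while $p,\Sigma,\beta$ and $X$ may depend on $n$ in any way. Every limit statement is thus uniform in these quantities. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $c,C$ denote positive constants.

## 3 Theoretic properties

### 3.1 Asymptotic power functions

For weights $v_k>0$ and $s\ge0$, let $\Pi(v,s;h)$ be the power of the level-$\alpha$ test of $h=0$ that rejects for large values of
$$\sum_k v_k\chi^2_m(h_k)+\sqrt{2m}\,s\,z .$$
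Here all terms are independent and $z\sim N(0,1)$. Let $\bar\Pi(v,s;a)$ be the same power with $\chi_m^2(h_k)$ replaced by $(1+a_k)\chi^2_m$. This is the average of $\Pi$ over independent $h_k\sim a_k\chi_m^2$.

For $x>0$, let $u=u(x)\in(0,1)$ be the unique solution of the Marchenko–Pastur equation
$$u+\sum_k b_k=1,\qquad b_k=\frac{ut_k}{x^2+nut_k}.\tag{1}$$
A prime on a function of $x$ denotes evaluation at a second argument $x'$. Put $\theta=n\,b\cdot b'$, $x_0=1/\log n$ and $\langle f\rangle=\frac2\pi\int_{x_0}^\infty f(x)\,dx$. Double brackets integrate over both $x$ and $x'$. Define
$$w_k=\langle ub_k\rangle,\qquad \sigma^2=\Big\langle\!\Big\langle \frac{uu'\,b\cdot b'}{1-\theta}\Big\rangle\!\Big\rangle,\qquad \omega^2=\sigma^2-\|w\|^2,$$
$$A=\frac2\pi\int_0^\infty(1-u)\,dx,\qquad D=\frac2\pi\int_0^\infty u(1-u)\,dx .$$

**Lemma 1.**

(i) In $k$, the sequence $w_k$ is nonincreasing and $w_k/t_k$ is nondecreasing. Moreover $w_k\ge ct_k/\sqrt{1+nt_k}$, and $w_k\sim\sqrt{t_k/n}$ uniformly as $nt_k\to\infty$.

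(ii) $\|w\|_1=D+o(1)$, $\;1-A^2-o(1)\le n\sigma^2\le1-A^2$, and $0\le n\omega^2\le A^2$.

(iii) $\omega^2/\sigma^2\le\min(p/n,\ 4n/r,\ Cn\sigma^2)$.

**Theorem 1.** As $n\to\infty$,
$$\mathcal P_{pseudo}(n)=\Pi(t,0;h)+o(1),\qquad \mathcal P_{sqrt}(n)\ge\Pi(w,\omega;h)-o(1).$$
The second relation is an equality after averaging over any sequence of priors on $\beta$, including point masses, under which the data are contiguous to the null hypothesis.

Thus the square-root test gives weights proportional to $\sqrt{t_k}$ to components with $nt_k\gg1$. The cost of estimating the components is the extra Gaussian noise of size $\omega$.

### 3.2 Two comparison inequalities

Without the extra noise, flattening the weights can only help. The next lemma is exact and holds at every level.

**Lemma 2.** If $v_1\ge\dots\ge v_p>0$, the ratio $v_k/t_k$ is nondecreasing, and $0\le a_1\le\dots\le a_p$, then $\bar\Pi(v,0;a)\ge\bar\Pi(t,0;a)$.

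The second inequality limits the cost of the noise. Let $\nu_\gamma$ be the Marchenko–Pastur law with mean 1 and variance $1/\gamma$, including its atom $(1-\gamma)_+$ at zero. Define
$$e(\gamma)=\operatorname{corr}(s,\sqrt s)\quad\text{for }s\sim\nu_\gamma,\qquad e_*=\min_{\gamma>0}e(\gamma),$$
and let $\gamma_*$ be a minimizer.

**Lemma 3.** For every $n$ and $t$ we have $D\ge A/2$ and, with $\gamma=r/n$,
$$\frac{D}{\sqrt{\gamma(1-A^2)}}\ge e(\gamma).$$
Equality holds in the last inequality when all $t_k$ are equal.

### 3.3 The efficiency bound

Some restriction on the direction of the effect is necessary, as Section 4.2 shows. Either of the following suffices.

**Assumption 1 (random effects).** The $\beta_k$ are independent $N_m(0,g_kt_kI_m)$ with $0\le g_1\le\dots\le g_p$.

**Assumption 2 (fixed effects).** We have $r\to\infty$, and $\sum_{k\le j}\|\beta_k\|^2\le\|\beta\|_F^2\sum_{k\le j}t_k$ for every $j$.

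Assumption 1 places no condition on $p$ or $\Sigma$. It includes isotropic effects, whose rows have covariance proportional to $I_p$, and effects whose rows have covariance proportional to $\Sigma$. Assumption 2 says that the leading components carry no larger a share of the effect than of the variance.

**Theorem 2.** Suppose that Assumption 1 or Assumption 2 holds.

(a) As $n\to\infty$,
$$\mathcal P_{sqrt}\big(\lceil n/e_*\rceil\big)\ \ge\ \mathcal P_{pseudo}(n)-o(1).$$

(b) If $p/n\to0$ or $r/n\to\infty$, then $\mathcal P_{sqrt}(n)\ge\mathcal P_{pseudo}(n)-o(1)$.

(c) Under neither assumption can $e_*$ in (a) be replaced by a larger constant, even when $\Sigma$ is proportional to $I_p$.

### 3.4 Computation of the constant

Put $y=\min(\gamma,1/\gamma)$. The Marchenko–Pastur law with mean 1 and variance $y$ has moments of orders $1/2$ and $3/2$ equal to
$$M_1={}_2F_1(-\tfrac12,\tfrac12;2;y),\qquad M_3={}_2F_1(-\tfrac32,-\tfrac12;2;y).$$
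Hence
$$e(\gamma)=\frac{M_3-yM_1}{\sqrt{1-yM_1^2}}\quad(\gamma\le1),\qquad e(\gamma)=\frac{M_3-M_1}{\sqrt{y(1-M_1^2)}}\quad(\gamma\ge1).$$
This function is continuous and tends to 1 at $0$ and $\infty$. Summing the series gives $e_*\approx0.94965$ and $\gamma_*\approx0.68$.

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.68 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|---|---|
| $e(\gamma)$ | 0.988 | 0.972 | 0.954 | 0.950 | 0.963 | 0.984 | 0.992 | 0.997 |

The bound $e_*>0.949$ reduces to polynomial inequalities. Both series have negative coefficients from degree two on, with $M_1(1)=8/(3\pi)$ and $M_3(1)=64/(15\pi)$. Therefore
$$M_1\ge L_1=1-\tfrac y8-\tfrac{y^2}{64}-0.0106y^3,\qquad M_3\ge L_3=1+\tfrac{3y}8-\tfrac{y^2}{64}-0.0013y^3 .$$
Both expressions for $e$ increase in $M_1$ and $M_3$ where $M_1M_3\ge1$, and $L_1L_3\ge1$. So we may substitute $L_1,L_3$. For $\gamma\le1$, the polynomial $(L_3-yL_1)^2-0.9007(1-yL_1^2)$ is positive on $[0,1]$, with minimum about $1.7\times10^{-4}$ near $0.69$. For $\gamma\ge1$,
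$$e^2\ge\frac{0.25+0.0093y^2}{0.25+0.0157y+0.0173y^2}>0.91 .$$

## 4 Applications

### 4.1 Fixed dimension without normality

Fix $p$ and $\Sigma$, and let the errors be independent draws from any fixed centered law with covariance $\Sigma$. Suppose that the rows of $X$ satisfy $\max_i\|x_i\|^2=o(n)$ and that Assumption 1 holds with $a_k=ng_k$ fixed.

With $U=X^\top Y/\sqrt n$, the two numerators are proportional to $\operatorname{tr}UU^\top$ and $\operatorname{tr}U(Y^\top\mathbf HY/n)^{-1/2}U^\top$. The ordinary and permutation central limit theorems (Hájek, 1961) give the limiting powers $\bar\Pi(t,0;a)$ and $\bar\Pi(\sqrt t,0;a)$. By Lemma 2, the square-root test is at least as powerful in the limit, at every level and signal strength.

### 4.2 Equal correlation

Let $p=\lfloor\sqrt n\rfloor$, with equal variances and all correlations equal to $p^{-1/4}$. Then $t_1\sim\|t\|\sim p^{-1/4}$ and $t_k\sim1/p$ for $k>1$. Lemma 1 gives $w_k/\sigma\sim\sqrt{t_k}$. Fix any integer $L$ and apply Theorem 1 to two effects.

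* Let $ng_k=p^{-3/8}$ in Assumption 1. The standardized shifts of the square-root and pseudo-F statistics have orders $p^{1/8}$ and $p^{-1/8}$. Thus $\mathcal P_{sqrt}(n)\to1$ while $\mathcal P_{pseudo}(Ln)\to\alpha$. The gain in efficiency is unbounded.
* Let $h=(1,0,\dots,0)$ at sample size $n$, a contiguous alternative. Then $\mathcal P_{pseudo}(n)$ has a limit above $\alpha$ while $\mathcal P_{sqrt}(Ln)\to\alpha$. No positive bound holds over all directions of the effect.

## 5 Conclusion

Against effects that do not favor the leading principal components, the square-root test asymptotically needs at most about 5.3% more subjects than the pseudo-F test, and it can need arbitrarily fewer. The worst case has uncorrelated responses with equal variances. This gives a precise meaning to the robustness reported by Shi et al. (2021). Apart from Section 4.1, our results use Gaussian errors, and all of them use the inner-product kernel. Other error laws in high dimension and nonlinear kernels are not covered.

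## Appendix

We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le C(\log n)^Cb$. We pass to subsequences freely.

Centered Gaussian quadratic polynomials with bounded variances have uniformly bounded exponential moments near zero. They therefore have subsequential limit laws, which are determined by the limits of their cumulants. Each limit is a normal variable plus an independent centered series of chi-squared variables, possibly noncentral. If its variance is positive, it has a continuous distribution function and unique quantiles.

### Proof of Lemma 1

Put $\kappa=x^2/u$, so that $b_k=t_k/(\kappa+nt_k)$. Equation (1) gives
$$u\ge\frac{x^2}{1+x^2},\quad \frac{ut_k}{x^2+nt_k}\le b_k\le\frac{t_k}{x^2+nt_k},\quad \|b\|\le n^{-1/2},\quad \theta\le\min(1-u,1-u').\tag{2}$$
Since $b_k$ increases and $b_k/t_k$ decreases with $t_k$, the monotonicity in (i) follows. Integrating (2) gives the rest of (i).

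There is a probability law $\nu$ on $[0,\infty)$ with mean 1 such that $u=\int x^2/(s+x^2)\,d\nu(s)$ (Silverstein and Bai, 1995). Write (1) as $\kappa-x^2=\sum_k\kappa t_k/(\kappa+nt_k)$. Subtracting this equation at $x$ and $x'$ gives $(\kappa-\kappa')(1-\theta)=x^2-x'^2$. By partial fractions,
$$\operatorname{cov}_\nu\Big(\frac s{s+x^2},\frac s{s+x'^2}\Big)=\frac{uu'\theta}{1-\theta}\ge0 .$$
Since $\sqrt s=\frac2\pi\int_0^\infty s/(s+x^2)\,dx$, we obtain $A=E_\nu\sqrt s$ and
$$n\sigma^2=\operatorname{var}_\nu\big\langle s/(s+x^2)\big\rangle\le1-A^2.$$
Cutting the integrals at $x_0$ changes $\sqrt s$ and $D$ by at most $x_0$. Also $n\omega^2=\langle\!\langle uu'\theta^2/(1-\theta)\rangle\!\rangle\le\langle1-u\rangle^2$ by (2). This proves (ii).

For (iii), note that $\omega^2/\sigma^2\le\sup\theta\le p/n$. Let $s_0^2=\sum_k t_k^2/(1+nt_k)$, so that $s_0^2\le\min(1/r,C\sigma^2)$. If $ns_0^2\le1/4$, then
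$$\sum_k\frac{t_k}{1/2+nt_k}\ge2(1-2ns_0^2)\ge1>\sum_kb_k .$$
Hence $\kappa>1/2$ for all $x$, and $\theta\le4ns_0^2$. The last bound is trivial if $ns_0^2>1/4$. ∎

On $x\ge x_0$ we have $1/u\lessapprox1$. Integrating (2) over $[x,2x]$ gives $xb_k\lessapprox w_k$. Consequently
$$\|b\|\lessapprox\min(n^{-1/2},\sigma/x,x^{-2}),\qquad \langle\|b\|^{3/2}\rangle\lessapprox n^{-1/4}\sigma,\qquad b\cdot h\lessapprox (w\cdot h)/x.\tag{3}$$

### A resolvent lemma

Let $Z$ be an $N\times p$ standard Gaussian matrix, where $N=n-1-m$. Put
$$V=Z^\top Z,\quad K=(V+x^2\Sigma^{-1})^{-1},\quad \mathcal B=\operatorname{diag}(b),\quad q=E\operatorname{tr}K,\quad \bar u=1/(1+q).$$
The deterministic equivalents below have the familiar form used by Li, Aue and Paul (2020). Dimension-free versions were developed for ridge regression by Cheng and Montanari (2024). We prove the version we need.

**Lemma A.** The following hold uniformly in $x,x'\ge x_0$.

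(a) $K\preceq\Theta\mathcal B$, where $\Theta\ge1$ does not depend on $x$ and $E\Theta^j\lessapprox1$ for each fixed $j$.

(b) For every deterministic $\Gamma\succeq0$,
$$\operatorname{sd}(\operatorname{tr}K)\lessapprox\|b\|^{3/2},\qquad \operatorname{var}K_{kl}\lessapprox b_kb_l/n,$$
$$\operatorname{sd}(\operatorname{tr}\Gamma K)\lessapprox n^{-1/2}\operatorname{tr}\Gamma\mathcal B,\qquad \operatorname{sd}(\operatorname{tr}KK')\lessapprox n^{-1/2}\,b\cdot b'.$$

(c) $EK$ is diagonal and, with relative errors $\tilde O(n^{-1/2})$,
$$\bar u\approx u,\qquad EK_{kk}\approx\frac{b_k}u,\qquad E\operatorname{tr}KK'\approx\frac{b\cdot b'}{uu'(1-\theta)} .$$

*Proof.* (a) Let $J=\{k:t_k>4/n\}$, so that $|J|\le n/4$. For $y\in\mathbb R^p$ put $\Psi=\|Zy\|^2+x_0^2y^\top\Sigma^{-1}y$. Then
$$n\|y_{J^c}\|^2\le4\Psi/x_0^2,\qquad s_{\min}(Z_J)\|y_J\|\le\sqrt\Psi\,\big(1+\|Z_{J^c}\Sigma_{J^c}^{1/2}\|/x_0\big).$$
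The norm $\|Z_{J^c}\Sigma_{J^c}^{1/2}\|$ has bounded moments by Gordon's bound and Gaussian concentration. So does $\sqrt n/s_{\min}(Z_J)$, because $P\{s_{\min}(Z_J)\le\epsilon\sqrt n\}\le(C\epsilon)^{N-|J|+1}$ (Chen and Dongarra, 2005). Thus $K^{-1}\succeq(n/\Theta_0)I$, where $\Theta_0$ has moments $\tilde O(1)$. Average this with $K^{-1}\succeq x^2\Sigma^{-1}$ and use (2).

(b) For symmetric $\Gamma$, the gradient of $\operatorname{tr}\Gamma K$ in $Z$ is $-2ZK\Gamma K$, and $\|ZK^{1/2}\|\le1$. The squared gradients of the four functions are therefore bounded by constant multiples of
$$\operatorname{tr}K^3,\qquad \|K\|K_{kk}K_{ll},\qquad \|K\|(\operatorname{tr}\Gamma K)^2,\qquad (\|K\|+\|K'\|)(\operatorname{tr}KK')^2 .$$
Apply (a), the bound $b_k\le1/n$ and the Gaussian Poincaré inequality.

(c) Changing the signs of columns of $Z$ shows that $EK$ is diagonal. Gaussian integration by parts gives
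$$E\{(1+\operatorname{tr}K)KV+K^2V\}=N\,EK,\tag{4}$$
$$E\{(1+\operatorname{tr}K)K'KV+\operatorname{tr}(KK')K'V+K'K(K+K')V\}=N\,EK'K.\tag{5}$$
We have $(KV)_{kk}=1-x^2K_{kk}/t_k\in[0,1]$ and $|(K^2V)_{kk}|\le\|K\|$. By (4), (a) and (b),
$$(n\bar u+x^2/t_k)\,EK_{kk}=1+\tilde O(n^{-1/2}).$$
Summing over $k$ shows that $\bar u$ solves (1) up to $\tilde O(n^{-1/2})$. The left side of (1) has slope at least 1 in $u$, so the first two claims follow.

For the third, assume $x'\le x$. Multiply (5) on the right by $\mathcal B$ and take the trace, using
$$KV\mathcal B=\mathcal B-uK(I-n\mathcal B),\qquad K'V\mathcal B=\mathcal B-(x'/x)^2uK'(I-n\mathcal B).$$
Consider a product of $j$ factors from $\{K,K'\}$ that contains both, possibly interleaved with diagonal contractions. Its trace is at most $\Theta^jn^{2-j}b\cdot b'$ in absolute value. To see this, write $K=\mathcal B^{1/2}\hat K\mathcal B^{1/2}$ with $\|\hat K\|\le\Theta$, and use the Frobenius norm at two junctions between $K$ and $K'$.

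Moreover $\operatorname{tr}(K'V\mathcal B)=\sum_kb_k(1-x'^2K'_{kk}/t_k)=\theta+\tilde O(n^{-1/2})$ in $L^2$. Up to an error $\tilde O(n^{-1/2})\,b\cdot b'$, identity (5) thus becomes
$$u^{-1}E\operatorname{tr}K'\mathcal B-(1-\theta)E\operatorname{tr}KK'+nE\operatorname{tr}K'K\mathcal B=NE\operatorname{tr}K'K\mathcal B .$$
The last two terms cancel to the same accuracy, and $1-\theta\ge u$. ∎

### Proof of Theorem 1

Use an orthonormal basis of $\mathbf 1_n^\perp$ that starts with the columns of $X/\sqrt n$. The centered data become an $(n-1)\times p$ matrix
$$Y=Y_0+B=\begin{pmatrix}\Xi\\ Z\end{pmatrix}\Sigma^{1/2},\qquad \Xi=\Xi_0+F,$$
where $Y_0$ is the noise, $\Xi_0$ is $m\times p$ standard Gaussian, and the $k$th column of $F$ has squared norm $h_k$. Put $G=\|B\|_F^2=t\cdot h$, $S=YY^\top$ and $S_0=Y_0Y_0^\top$.

The statistics are $\operatorname{tr}Pf(S)$, where $f(s)=s$ or $\sqrt s$ and $P$ projects on the first $m$ coordinates. A random permutation replaces $P$ by a projection $P_\pi$ with $E_\pi P_\pi=\frac m{n-1}I$. Hence, for symmetric $\Delta$,
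$$E_\pi|\operatorname{tr}P_\pi\Delta|\le\tfrac m{n-1}\|\Delta\|_1.\tag{6}$$

**Step 1: critical values.** Suppose that $\{\operatorname{tr}Pf(S_0)-c_n\}/s_n$ has a continuous limit law with unique $(1-\alpha)$-quantile $q_\alpha$. For a bounded smooth 1-Lipschitz function $\phi$, put
$$\Phi(Y_0)=E_\pi\phi\big(\{\operatorname{tr}P_\pi f(S_0)-c_n\}/s_n\big).$$
The law of $S_0$ is orthogonally invariant, so $E\Phi$ converges to the integral of $\phi$ under that limit law. If $\operatorname{var}\Phi\to0$ for every such $\phi$, the permutation law computed from $S_0$ converges in probability to the same limit.

Let $d_n=\|f(S)-f(S_0)\|_1/n$. By (6), the critical value computed from $S$ is then $c_n+O_P(s_n+d_n)$. If $d_n=o_P(s_n)$, it is $c_n+s_nq_\alpha+o_P(s_n)$.

**Step 2: the pseudo-F test.** Take $c_n=m$ and $s_n=\|t\|$. The gradient of $\Phi$ in the standardized errors has norm at most $C\|Y_0\Sigma^{1/2}\|_F/(n\|t\|)$. Hence $\operatorname{var}\Phi\le C/n$. Since $E\|BY_0^\top\|_F^2\le n\|t\|G$ and $B$ has rank at most $m$,
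$$d_n=O_P\big(G+\sqrt{n\|t\|G}\big)/n=o_P(\|t\|+G).$$
Finally, $\operatorname{tr}PS$ has exactly the law of $\sum_k t_k\chi_m^2(h_k)$, with mean $m+G$ and variance $O(\|t\|^2+\|t\|G)$. This proves the first assertion when $G/\|t\|$ is bounded. If $G/\|t\|\to\infty$, both sides tend to 1.

**Step 3: the square-root test when $r>n^{5/2}$.** Now $n\|t\|\to0$. By the proof of Lemma 1, $\kappa>1/2$ and $\omega=o(\sigma)$. So $w_k/t_k$ is constant in $k$ up to a factor $1+o(1)$, and $\Pi(w,\omega;h)=\Pi(t,0;h)+o(1)$. It suffices to show that the two tests have the same limiting power.

Suppose $G\to0$. Both $\operatorname{tr}P(S-I)^2$ and $\operatorname{tr}P_\pi(S-I)^2$ have expectation
$$O(n\|t\|^2+G^2+n\|t\|G)=o(\|t\|+G).$$
Since $|\sqrt s-(1+s)/2|\le(s-1)^2/2$, the claim follows from Step 2.

Suppose instead $G\ge c$, and put $S_*=I+BB^\top$. As $S_*\succeq I$,
$$\|S^{1/2}-S_*^{1/2}\|_F\le\|S-S_*\|_F=o_P(\sqrt G).$$
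The observed statistic is at least $m+\sqrt{1+G}-1-o_P(\sqrt G)$. By (6), the permuted statistic is $m+o_P(\sqrt G)$. Both powers tend to 1.

**Step 4: preliminary bounds when $r\le n^{5/2}$.** We assume this from now on. Then $\|t\|/(1+nt_1)\ge n^{-5/4}/2$. By Lemma 1, $\sigma\ge c\|t\|/\sqrt{1+nt_1}$. Therefore
$$\sigma\ge cn^{-5/4},\qquad \sum_{k\le n}t_k\le\sqrt n\,\|t\|\le Cn^{7/4}\sigma^2,$$
and (3) gives $\langle\|b\|\rangle\lessapprox\sigma$. A gradient with respect to $Y_0$ has rank at most $n$. The Poincaré inequality thus gives, for any function $\Phi$ of $Y_0$,
$$\|\nabla\Phi\|\le L/n\quad\Longrightarrow\quad \operatorname{sd}\Phi\le CLn^{-1/8}\sigma.\tag{7}$$

Davies (1988) proved that $\||\Delta_1|-|\Delta_2|\|_1\le C\log d\,\|\Delta_1-\Delta_2\|_1$ for symmetric $d\times d$ matrices, $d\ge2$. Restrict two data matrices $Y_1,Y_2$ to their joint row space and apply this to their symmetric dilations, for which $d\le3n$. We obtain
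$$\|(Y_1Y_1^\top)^{1/2}-(Y_2Y_2^\top)^{1/2}\|_1\le C\log n\,\|Y_1-Y_2\|_1 .$$
With (6) and (7), this verifies the variance condition of Step 1 for $s_n=\sigma$. It also gives $d_n\lessapprox\sqrt G/n$.

Put $\Lambda=\langle\min(1,b\cdot h)\rangle$. We claim that
$$\min(1,w\cdot h)\lessapprox\Lambda\lessapprox w\cdot h,\qquad \sqrt G/n\lessapprox n^{-3/8}(\sigma+\Lambda).\tag{8}$$
The first pair of bounds follows from (2) and (3). For the last, let $x_1^2=1+nt_1+G$. Since $b\cdot h\ge uG/(x^2+nt_1)$, integration over $[x_1,2x_1]$ gives $\Lambda\ge cG/x_1$. If $G\ge1+nt_1$, then $\Lambda\ge c\sqrt G$. Otherwise $\sigma\Lambda\ge cG\|t\|/(1+nt_1)\ge cGn^{-5/4}$. This proves (8).

Let $f_x(s)=s/(s+x^2)$, and split
$$\operatorname{tr}PS^{1/2}=R_-+R_+,\qquad R_-=\frac2\pi\int_0^{x_0}\operatorname{tr}Pf_x(S)\,dx,\qquad R_+=\langle\operatorname{tr}Pf_x(S)\rangle .$$
Let $c_-$ be the null mean of $R_-$, let $c_+=m\langle1-\bar u\rangle$, and take $c_n=c_-+c_+$.

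**Step 5: the term $R_-$.** We show that $R_--c_-=o_P(\sigma)$ under the null hypothesis, and that in general
$$E(c_--R_-)_+\le o(\sigma)+\tilde O(\sqrt G/n).\tag{9}$$

Write $S_0=S_1+S_2$, where $S_1$ comes from the components with $t_k>1/n$, and let $T_1$ be the sum of these $t_k$. For positive semidefinite matrices, $\|\Delta_1^{1/2}-\Delta_2^{1/2}\|_F^2\le\|\Delta_1-\Delta_2\|_1$ (Powers and Størmer, 1970). Comparing $S_0$ with $S_2+T_1I$ gives
$$E\|S_0^{1/2}-I\|_F^2\le2E\|S_1-T_1I\|_1+2E\|S_2+T_1I-I\|_F^2\le Cn^2s_0^2\le Cn^2\sigma^2 .$$

Given its eigenvalues, $S_0$ has Haar eigenvectors. Also $|f_x(s)-f_x(1)|\le2|\sqrt s-1|$. The expected conditional variance of $f_x(S_0)_{ii}$ is therefore at most $C\sigma^2$. Its conditional mean $\operatorname{tr}f_x(S_0)/(n-1)$ satisfies (7) with $L=C/x$. Thus
$$\operatorname{sd}f_x(S_0)_{ii}\le C\sigma+\min(1,Cn^{-1/8}\sigma/x).$$
The integral of this bound over $[0,x_0]$ is $o(\sigma)$, which proves the null assertion.

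For $i\le m$, form $S^{(i)}$ from the data with the mean of row $i$ removed. Given the other rows, $f_x(S)_{ii}$ is an increasing function of a positive semidefinite quadratic form in row $i$. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $f_x(S)_{ii}$ is stochastically at least $f_x(S^{(i)})_{ii}$.

The matrix $\Delta=f_x(S^{(i)})-f_x(S_0)$ has rank at most $2m$. By the resolvent identity, its norm is at most $\min(1,\sqrt G/x)$. In the pair $(S^{(i)},S_0)$, row $i$ is exchangeable with the last $N$ rows. So $E|\Delta_{ii}|\le(C/n)\min(1,\sqrt G/x)$. Summing over $i$ and integrating over $x$ proves (9).

**Step 6: the term $R_+$ when $w\cdot h\le n^{1/10}\sigma$.** Put $Q=\Xi K\Xi^\top$. Then
$$\operatorname{tr}Pf_x(S)=\operatorname{tr}Q(I+Q)^{-1}=m(1-\bar u)+\bar u^2\operatorname{tr}(Q-qI)-\bar u^2\operatorname{tr}\{(Q-qI)^2(I+Q)^{-1}\}.$$
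By Lemma A, $E\|Q-qI\|_F^2\lessapprox\|b\|^2+(b\cdot h)^2$. By (3) and $\sigma\le n^{-1/2}$, the integral of this bound is $o(\sigma)$. With $M=\langle\bar u^2K\rangle$, we get
$$R_+-c_+=\operatorname{tr}\Xi M\Xi^\top-mE\operatorname{tr}M+o_P(\sigma).$$

Let $W=\operatorname{diag}(w)$. Integrating Lemma A gives $M\preceq2\Theta W$, $\;E(M-W)_{kl}^2\lessapprox w_kw_l/n$, and
$$\operatorname{tr}M=E\operatorname{tr}M+o_P(\sigma),\quad \operatorname{tr}M^2=\sigma^2+o_P(\sigma^2),\quad \operatorname{tr}FMF^\top=w\cdot h+o_P(\sigma).\tag{10}$$
Positivity of $M$ gives $\sum_{l>n}M_{kl}^2\le4\Theta^2w_k\sigma/\sqrt n$, because $w_l\le\sigma/\sqrt l$. Using the entrywise bound for $l\le n$, we obtain
$$E\{(M-W)^2\}_{kk}\lessapprox n^{-1/2}\sigma w_k .$$
The matrix $E(M-W)^2$ is diagonal by sign symmetry. The first $\lfloor\sqrt n\rfloor$ rows of $M-W$ have expected squared Frobenius norm $\tilde O(n^{-1/4}\sigma^2)$. The remaining diagonal block has norm at most $C\Theta n^{-1/4}\sigma$. Hence
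$$\|F(M-W)\|_F=o_P(\sigma),\qquad \|M-W\|=o_P(\sigma).\tag{11}$$

Given $Z$, the $j$th cumulant of $\operatorname{tr}\Xi M\Xi^\top$ is
$$2^{j-1}(j-1)!\,\{m\operatorname{tr}M^j+j\operatorname{tr}FM^jF^\top\}.$$
Suppose $w\cdot h=O(\sigma)$. By (10) and (11), $(R_+-c_+)/\sigma$ has the same limit law as
$$\Big\{\sum_kw_k\big(\chi_m^2(h_k)-m\big)+\sqrt{2m}\,\omega z\Big\}\Big/\sigma .$$
The case $h=0$, together with Step 5, supplies the null limit required in Step 1. By (8), both $d_n$ and the right side of (9) are $o(\sigma)$ throughout the range of this step. The power inequality follows.

If $w\cdot h/\sigma\to\infty$ within this range, the first two cumulants give $R_+-c_+=(1+o_P(1))\,w\cdot h$. The power then tends to 1.

**Step 7: the case $w\cdot h>n^{1/10}\sigma$.** By (8), $\sigma\lessapprox n^{-1/10}\Lambda$. Let $Q_1=FKF^\top$, and let $P_1$ project on the row space of $FK^{1/2}$, which has dimension at most $m$. Completing the square in the cross term gives
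$$Q\succeq(q-\zeta)I+Q_1/2,\qquad \zeta=\|\Xi_0K\Xi_0^\top-qI\|+2\|\Xi_0K^{1/2}P_1\|^2,$$
and $E\zeta\lessapprox\|b\|$ by Lemma A. The function $y/(1+y)$ is increasing and 1-Lipschitz on $[0,\infty)$. Therefore
$$\operatorname{tr}Q(I+Q)^{-1}-m(1-\bar u)\ge\tfrac13\bar u^2\min(1,\operatorname{tr}Q_1)-m\zeta .$$

By Lemma A, $\operatorname{tr}Q_1$ equals $b\cdot h/u$ with relative $L^2$ error $\tilde O(n^{-1/2})$. So $\langle\min(1,\operatorname{tr}Q_1)\rangle\ge\Lambda/2$ with probability tending to 1. Since $E\langle\zeta\rangle\lessapprox\sigma$, we get $R_+-c_+\ge\Lambda(\log n)^{-C}$ with probability tending to 1. By (8), this dominates $\sigma$, $d_n$ and the loss in (9). The power tends to 1.

Finally, under a contiguous mixture, $R_--c_-=o_P(\sigma)$ by Step 5. By Markov's inequality this holds uniformly over a set of $\beta$ whose prior probability tends to 1. On that set the argument of Step 6 is two-sided. Since also $\Pi(w,\omega;h)\to1$ whenever $w\cdot h/\sigma\to\infty$, the equality statement follows. ∎

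### Proof of Lemma 2

Join the two weight vectors by $v_k(s)=t_k^{1-s}v_k^s$ for $0\le s\le1$. Each $v(s)$ is nonincreasing in $k$. Let $U_k$ be the $k$th term of the corresponding statistic, let $C_l=U_1+\dots+U_l$, and let $c_s$ be the critical value. Use subscripts 0 and 1 for the null and the alternative.

Differentiating the level constraint and the power gives
$$\frac d{ds}\bar\Pi(v(s),0;a)=f_1(c_s)\{E_1(L\mid C_p=c_s)-E_0(L\mid C_p=c_s)\},\qquad L=\sum_kU_k\log\frac{v_k}{t_k},$$
where $f_1$ is the density of $C_p$ under the alternative. The likelihood ratio is proportional to
$$\exp\Big\{\sum_k\frac{a_k}{2(1+a_k)v_k(s)}U_k\Big\}.$$
The coefficients of $U_k$ here and in $L$ are nondecreasing. By summation by parts, both quantities are nonincreasing functions of $(C_1,\dots,C_{p-1})$ when $C_p$ is fixed. It suffices to show that any two such functions have nonnegative conditional covariance under the null.

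Under the null, $U_k$ is gamma with shape $m/2$ and rate $\rho_k=1/\{2v_k(s)\}$, which is nondecreasing in $k$. The sequence $C_p,C_{p-1},\dots,C_1$ is a Markov chain. Given $C_l=y$, the ratio $\xi=C_{l-1}/y$ has density proportional to
$$\xi^{(l-1)m/2-1}(1-\xi)^{m/2-1}\varphi(y\xi),\qquad \varphi(x)=E\exp\Big\{x\sum_{k<l}(\rho_l-\rho_k)\delta_k\Big\},$$
where $\delta$ is Dirichlet$(m/2,\dots,m/2)$.

The power series of $\varphi$ has nonnegative coefficients, so $\log\varphi(e^x)$ is convex. The family of densities of $\xi$ thus has monotone likelihood ratio in $y$. In particular, $C_{l-1}$ is stochastically increasing in $C_l$.

Given $C_p$, the quantile construction now represents $C_1,\dots,C_{p-1}$ as increasing functions of independent uniform variables. Two functions of independent variables that are monotone in the same direction have nonnegative covariance (Esary, Proschan and Walkup, 1967). Hence the derivative is nonnegative. ∎

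### Proof of Lemma 3

We change variables to $y=1-u$, as in the S-transform formulas for fractional moments of Haagerup and Möller (2013). As $x$ increases, $y$ decreases from $\min(1,p/n)$ to 0. Put
$$\ell(y)=y\kappa=\sum_k\frac{\kappa t_k}{\kappa+nt_k},$$
and set $\ell(y)=0$ for $y\ge p/n$. Since $y=\sum_k t_k/(\kappa+nt_k)$, the function $\ell$ is nonincreasing. Also $x^2=(1-y)\ell(y)/y$. Integration by parts gives
$$A=\int_0^1\sqrt\ell\,\psi\,dy,\qquad D=\int_0^1(1-2y)\sqrt\ell\,\psi\,dy,\qquad \psi(y)=\frac2\pi\sqrt{\frac{1-y}y}.$$
Here $\psi$ is a probability density with mean $1/4$. Chebyshev's inequality for monotone functions gives $D\ge A/2$.

The same inequality with weights $t_k$ gives
$$1-\ell(y)=\sum_kt_k\,\frac{nt_k}{\kappa+nt_k}\le n\|t\|^2y=y/\gamma .$$
Since $\gamma\le p/n$, we have $\ell\ge\ell_\gamma$ on $[0,1]$, where $\ell_\gamma(y)=(1-y/\gamma)_+$. This is the function that corresponds to $\nu_\gamma$, and $\ell=\ell_\gamma$ when the $t_k$ are equal. Let $A_\gamma,D_\gamma$ be the corresponding integrals.

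Under $\nu_\gamma$,
$$\operatorname{cov}\Big(s,\frac s{s+x^2}\Big)=u-x^2(1-u)=u(1-\ell_\gamma)=\frac{u(1-u)}\gamma .$$
Integrating over $x$ gives $\operatorname{cov}(s,\sqrt s)=D_\gamma/\gamma$. Hence $e(\gamma)=D_\gamma/\sqrt{\gamma(1-A_\gamma^2)}$, which is the equality case.

The function $a\mapsto e(\gamma)\sqrt{\gamma(1-a^2)}$ is concave. At $A_\gamma$ it has value $D_\gamma$ and slope
$$-\frac{D_\gamma A_\gamma}{1-A_\gamma^2}=-\gamma\,\frac{Es^{3/2}Es^{1/2}-A_\gamma^2}{1-A_\gamma^2}\le-\gamma,$$
by the Cauchy–Schwarz inequality. As $A\ge A_\gamma$, it suffices to show that
$$D-D_\gamma+\gamma(A-A_\gamma)=\int_0^1(1+\gamma-2y)\big(\sqrt\ell-\sqrt{\ell_\gamma}\big)\psi\,dy\ \ge0 .$$
The integrand is nonnegative for $y\le\min(1,\gamma)$. If $\gamma<1$, then on $[\gamma,1]$ we have $\ell_\gamma=0$, the factor $1+\gamma-2y$ is decreasing with integral zero, and $\sqrt\ell\,\psi$ is nonincreasing. That part of the integral is also nonnegative. ∎

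By scaling, for a vector $t$ with arbitrary sum $T$, Lemma 3 implies
$$\sqrt n\,\|t\|\,D\ge e_*\,T\sqrt{T-A^2}.\tag{12}$$

### Proof of Theorem 2

In this proof $n$ denotes the sample size of the square-root test. Noncentralities are proportional to the sample size, and $\Pi,\bar\Pi$ increase with them.

**Random effects.** Put $a_k=ng_k$. By Theorem 1, part (a) follows from
$$\bar\Pi(w,\omega;a)\ge\bar\Pi(t,0;e_*a)-o(1).\tag{13}$$
If $w\cdot a/\sigma\to\infty$, the left side tends to 1. So assume $w\cdot a=O(\sigma)$.

If $\omega/\sigma\to0$, Lemmas 1 and 2 give
$$\bar\Pi(w,\omega;a)=\bar\Pi(w,0;a)+o(1)\ge\bar\Pi(t,0;a)-o(1).$$
By Lemma 1(iii), this also proves (b).

It remains to treat $\omega\ge c\sigma$. Lemmas 1 and 3 then show that $n\sigma^2$, $n\omega^2$, $A$, $D$ and $\|w\|_1$ are all of order 1. We absorb the Gaussian noise into new weights to which Lemma 2 applies.

*The new weights.* Let $\tau=n^{-1/4}\sigma$ and
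$$v_k=\min\{\rho t_k,\ \max(w_k,\tau)\}.$$
Choose $\rho$ so that $\|v\|=\sigma$. This is possible because the limit of $\|v\|^2$ as $\rho\to\infty$ is at least $\tau\|w\|_1\gg\sigma^2$. The sequence $v_k$ is nonincreasing and $v_k/t_k$ is nondecreasing. By Lemma 2, it suffices to prove
$$\bar\Pi(w,\omega;a)\ge\bar\Pi(v,0;e_*a)-o(1).\tag{14}$$

No index satisfies $w_k>\max(\tau,\rho t_k)$. Otherwise Lemma 1(i) would give $v_l\le w_l$ for all $l$, contradicting $\|w\|<\sigma$. Hence $v_k=w_k$ whenever $w_k>\tau$, and $\max_k|v_k-w_k|\le\tau$.

Let $J=\{k:\rho t_k>\tau\}$, an initial segment of the indices. On $J$ we have $v_k\ge\max(w_k,\tau)$, so $|J|\le\sqrt n$. Off $J$ we have $v_k=\rho t_k\le\tau$ and $w_k\le\tau$.

*A bound on $\rho$.* Let $t^\circ=(t_k)_{k\notin J}$, with sum $T^\circ$. Define $u^\circ,A^\circ,D^\circ$ from $t^\circ$ through (1). The left side of (1) has slope at least 1, so $0\le u^\circ-u\le\sum_Jb_k$. By (2),
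$$|A-A^\circ|+|D-D^\circ|\le2\sum_J\sqrt{t_k/n}=o(1).$$
Indices in $J$ with $t_k\le n^{-3/4}$ contribute $o(1)$ to $\sum_Jt_k$. Lemma 1(i) therefore gives $n\sum_Jw_k^2\ge1-T^\circ-o(1)$. It follows that
$$n\rho^2\|t^\circ\|^2\le n\sigma^2-n\sum_Jw_k^2\le T^\circ-(A^\circ)^2+o(1).$$
The middle term is at least $n\omega^2\ge c$, so the additive error is also a relative error. Applying (12) to $t^\circ$ gives
$$e_*\rho\,T^\circ\le(1+o(1))D^\circ=(1+o(1))\|w\|_1.\tag{15}$$

*Comparison of the signals.* Split $J^c$ into $J_1=\{k\notin J:a_k\le n^{-1/4}\}$ and the remaining final segment $J_2$. We have $\sum_Jw_k\le\sqrt{|J|}\,\sigma=o(1)$ and $\sum_{J_2}w_k\le n^{1/4}w\cdot a=o(1)$. Hence $\sum_{J_1}w_k=\|w\|_1-o(1)$. Monotonicity of $a$ then gives $\max_Ja_k=O(\sigma)$.

Put $\rho_1=\sum_{J_1}w_k/\sum_{J_1}t_k$. By (15), $\rho_1\ge(1-o(1))e_*\rho$. Since $w_k/t_k$ and $a_k$ are both nondecreasing,
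$$\sum_{J_1}w_ka_k\ge\rho_1\sum_{J_1}t_ka_k,\qquad w_k\ge\rho_1t_k\quad(k\in J_2).\tag{16}$$

Write $(1+a_k)\chi_m^2=\|z_k+\sqrt{a_k}\,\eta_k\|^2$ with independent standard Gaussian vectors $z_k,\eta_k$. Define
$$V_w=\sum_kw_ka_k\|\eta_k\|^2,\qquad V_v=\sum_kv_ka_k\|\eta_k\|^2 .$$
In both sums, the part over $J$ has mean $o(\sigma)$, and the part over $J_1$ has variance $O(n^{-1/2}\sigma^2)$. So (16) gives $v\cdot a=O(\sigma)$ and
$$V_w\ge e_*V_v-o_P(\sigma).$$
The cross terms between $z_k$ and $\eta_k$ are $o_P(\sigma)$, because
$$\sum_k(w_k^2+v_k^2)a_k\le\tau(w+v)\cdot a+2\sigma^2\max_Ja_k=o(\sigma^2).$$

Up to $o_P(\sigma)$, the two statistics in (14) are thus their null versions plus the independent shifts $V_w$ and $e_*V_v$. The centered null versions have the same variance $2m\sigma^2$. Their standardized higher cumulants have the same limits, since $\max_k|v_k-w_k|=o(\sigma)$. This proves (14), and hence (13).

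**Fixed effects.** Let $e=e_*$ for part (a) and $e=1$ for part (b). Put $G=t\cdot h$, and first suppose $G=O(\|t\|)$, so that $G\to0$. We compare with the random effect $a_k\equiv G/m$.

Assumption 2, Lemma 1(i) and summation by parts give
$$\sum_kt_k^2h_k\le G\|t\|^2,\qquad w\cdot h\ge G\|w\|_1 .$$
By the first bound, under both $eh$ and $ea$ the statistic with weights $t$ is its null version plus $eG+o_P(\|t\|)$. So $\Pi(t,0;eh)=\bar\Pi(t,0;ea)+o(1)$.

Choose $j\to\infty$ with $\sqrt j\,\|t\|\to0$. Since $w_k/t_k$ is nondecreasing,
$$\frac{\sum_{k\le j}w_kh_k}{w\cdot h}\le\frac{\sum_{k\le j}t_kh_k}{G}\le\sqrt j\,\|t\|\to0 .$$
Thus there is $\tilde h\le h$, vanishing for $k\le j$, with $w\cdot\tilde h=(1-o(1))G\|w\|_1$. It satisfies $\sum_k w_k^2\tilde h_k\le\sigma j^{-1/2}w\cdot\tilde h$. Under both $\tilde h$ and $a$, the statistic with weights $w$ is its null version plus $G\|w\|_1+o_P(\sigma+G\|w\|_1)$. Therefore, by the random-effects case,
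$$\Pi(w,\omega;h)\ge\bar\Pi(w,\omega;a)-o(1)\ge\bar\Pi(t,0;ea)-o(1)=\Pi(t,0;eh)-o(1).$$

If $G/\|t\|\to\infty$, shrink $h$ until $G=L\|t\|$ and then let $L\to\infty$. This shows that $\Pi(w,\omega;h)\to1$.

**Sharpness.** Take $\Sigma=I_p/p$ with $p/n\to\gamma_*$, and $a_k\equiv p^{-1/2}$. The likelihood ratio has null second moment $(1-1/p)^{-mp/2}=O(1)$. So the alternative is contiguous, and Theorem 1 holds with equality.

Both statistics are asymptotically normal. By Lemmas 1 and 3, the standardized shift of the square-root statistic is
$$\sqrt{m/2}\;\frac{\|w\|_1}{\sqrt p\,\sigma}\ \longrightarrow\ \sqrt{m/2}\;e_* .$$
The pseudo-F statistic with $(e+o(1))n$ subjects has limiting shift $\sqrt{m/2}\;e$. Its limiting power is strictly larger whenever $e>e_*$. This proves (c) under Assumption 1.

For each $n$, some fixed $\beta$ attains at least the average gap in power. All eigenvalues are equal, so the components can be ordered with $\|\beta_k\|$ nondecreasing. That $\beta$ then satisfies Assumption 2. ∎
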